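# The Uniqueness Threshold for Additive Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the components of an additive trend filtering estimate are uniquely determined. It has been conjectured that continuously distributed inputs almost surely satisfy a general position condition, which would make this probability one. We show that the condition fails for every design of moderate size, and that the components are nonunique with positive probability at every order $k\ge0$. For piecewise constant components we then find the limiting probability. With $d$ independent inputs, Gaussian errors of variance $\sigma^2$, and any additive regression function of bounded variation, uniqueness has a threshold at the tuning parameter value $\lambda\asymp n^{1/5}$. At the threshold, the dimension of the solution set is asymptotically Poisson with mean $\frac{\pi^4}{288\sqrt{2\pi}}\,d(d-1)\,n\sigma^5/\lambda^5$. Lastly, for every order, we prove that the components are unique with probability tending to one under the tuning that gives the minimax error rate.

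## 1 Introduction

An additive model is usually read one component at a time, so it matters whether the fitting criterion determines the components. Given responses $Y^i\in\mathbb R$ and inputs $X^i\in[0,1]^d$, $i=1,\dots,n$, the additive trend filtering estimate of order $k\ge0$ (Sadhanala and Tibshirani, 2019) solves

$$
\min_{\theta_1,\dots,\theta_d\in\mathbb R^n}\ \frac12\Big\|Y-\bar Y\mathbb 1-\sum_{j=1}^d\theta_j\Big\|^2+\lambda\sum_{j=1}^d\|D_j\theta_j\|_1\quad\text{subject to}\quad \mathbb 1^T\theta_j=0,\ \ j=1,\dots,d. \tag{1}
$$

Writing $X_j^{(1)}<\dots<X_j^{(n)}$ for the sorted inputs along dimension $j$, and square brackets for divided differences,

$$
(D_j\theta)_e=k!\,\Big(\theta\big[X_j^{(e+1)},\dots,X_j^{(e+k+1)}\big]-\theta\big[X_j^{(e)},\dots,X_j^{(e+k)}\big]\Big),\qquad e=1,\dots,n-k-1 .
$$

Throughout, $d\ge2$, $\lambda>0$, and there are no ties within a dimension. The case $k=0$ is the fused lasso additive model of Petersen et al. (2016), without its sparsity penalty. All solutions of (1) have the same sum. We ask how likely it is that they have the same components, and how this depends on $\lambda$.

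### 1.1 Review: uniqueness in additive models and the lasso

For quadratic penalties, Buja et al. (1989) trace nonuniqueness to concurvity, a property of the inputs alone. For the lasso, Tibshirani (2013) shows that the solution is unique when the predictors are in general position. Ewald and Schneider (2020) and Schneider and Tardivel (2022) characterize the designs for which it is unique at every response vector.

Sadhanala and Tibshirani rewrite (1) as a lasso problem with a design matrix $\tilde K$. Their uniqueness and degrees of freedom results (Lemmas 2 and 3 of the arXiv version) assume that $\tilde K$ is in general position, and they conjecture that this holds almost surely when the inputs have a density. Ali and Tibshirani (2019) prove almost sure uniqueness for a large class of generalized lasso problems. They note that (1) lies outside this class, and expect uniqueness to hold for it under weak conditions. We know of no work on the probability of uniqueness as a function of $\lambda$.

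### 1.2 A motivating example

Take $k=0$, $\lambda=2$, inputs with ranks $(1,5),(2,2),(3,3),(4,1),(5,4)$, and $Y=(1,-5,0,1,3)$. For every $s\in[-1,1]$, the vectors

$$
\theta_1=(-1,-1,s,1,1),\qquad \theta_2=(1,-1,-s,-1,1)
$$

solve (1) after centering, with residual $(1,-3,0,1,1)$. The third point is fitted exactly, and it sits partway up a jump in both components. Raising it in one component and lowering it in the other changes neither the fit nor the total variation. The ambiguity survives every small perturbation of the inputs and responses. We will see that, near the threshold, this is the only way in which uniqueness fails.

### 1.3 Summary of contributions

- In Section 2, we disprove the general position conjecture for every order $k$, and show that almost sure uniqueness itself fails.
- In Section 3.1, for $k=0$, we locate the threshold for uniqueness at $\lambda\asymp n^{1/5}$ and derive a Poisson limit for the dimension of the solution set.
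- In Section 3.2, for $k\ge1$, we prove uniqueness with probability tending to one at and above the minimax tuning.

Section 4 gives a discussion. The longer proofs are in the appendix.

## 2 Basic properties

### 2.1 Dimension of the solution set

Let $U_j=\{D_j^Tv:\|v\|_\infty\le\lambda\}$ and $U=U_1\cap\dots\cap U_d$. By duality, the residual in (1) is the projection $\hat u=\Pi_U(Y)$. As $D_j$ has full row rank, $\hat u=D_j^Tv_j$ for a unique $v_j$. It is convenient to drop the centering, and call $(\theta_1,\dots,\theta_d)$ a *solution* if

$$
\sum_j\theta_j=Y-\hat u,\qquad v_{je}(D_j\theta_j)_e=\lambda|(D_j\theta_j)_e|\quad\text{for all } j,e. \tag{2}
$$

These are the optimality conditions. The centered solutions form the set $\Theta$ of minimizers of (1), and any element of $U$ that satisfies (2) with some tuple is the residual.

Call row $e$ of $D_j$ *tight* if $|v_{je}|=\lambda$, and let $K$ be the total number of tight rows. Define

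$$
V_j=\{\theta:(D_j\theta)_e=0\text{ for all rows } e \text{ that are not tight}\},\qquad V=V_1+\dots+V_d .
$$

A *relation* is a tuple $\delta_j\in V_j$, $j=1,\dots,d$, with $\sum_j\delta_j=0$. Let $\mathcal R$ be the space of relations, modulo those in which every $\delta_j$ is constant. The difference of two solutions is a relation. Counting dimensions gives

$$
\dim V=1+kd+K-\dim\mathcal R,\qquad K\le d\dim V. \tag{3}
$$

The next lemma is standard polyhedral geometry, as in Tibshirani and Taylor (2012).

**Lemma 1 (Dimension).** *Fix the inputs and $\lambda$. For almost every $Y$, we have $\dim\Theta=\dim\mathcal R$, and the Jacobian of $Y\mapsto Y-\hat u$ is the orthogonal projection onto $V$.*

*Proof.* The normal cone of $U_j$ at $\hat u$ is $\{\theta\in V_j: v_{je}(D_j\theta)_e\ge0\text{ for all }e\}$. The normal cone of $U$ is the sum of these cones, and so spans $V$. Outside a null set, $Y$ lies in one of the open sets $\operatorname{relint}F+\operatorname{relint}N_F$, where $F$ is a face of $U$ with normal cone $N_F$. This gives the Jacobian. The relative interior of a sum of convex sets is the sum of their relative interiors, so some solution has $(D_j\theta_j)_e\ne0$ at every tight row. Adding any sufficiently small relation to it preserves (2). ∎

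**Remark 1 (Degrees of freedom).** For Gaussian responses, Stein's formula and (3) show that the centered fit has $\mathbb E[K+kd-\dim\Theta]$ degrees of freedom. A solution in the relative interior of $\Theta$ has $K$ knots, so the estimate "knots plus $kd$" computed from it has bias $\mathbb E\dim\Theta$.

### 2.2 Failure of general position

Let $h_{je}\in\mathbb R^n$ hold the evaluations at $X_j^1,\dots,X_j^n$ of the falling factorial function

$$
x\mapsto\frac1{k!}\prod_{l=1}^k\big(x-X_j^{(e+l)}\big)\cdot1\{x>X_j^{(e+k)}\}.
$$

Then $D_jh_{je}$ is the $e$th unit vector (Wang et al., 2014). Hence every $\theta\in\mathbb R^n$ satisfies

$$
\theta=\sum_e(D_j\theta)_e\,h_{je}+(\text{a polynomial of degree at most } k\text{ in }X_j). \tag{4}
$$

Also, $U_j$ consists of the vectors $u$ that are orthogonal to these polynomials and have $|\langle u,h_{je}\rangle|\le\lambda$ for all $e$.

The matrix $\tilde K$ has $n-kd-1$ rows. Its columns are the images of the $h_{je}$ under a linear map that annihilates additive polynomials of degree $k$. General position requires, in particular, that no column lie in the affine span of $\ell+1$ others, whenever $\ell$ is less than both dimensions of the matrix.

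**Theorem 1.** *Let $k\ge0$ and $d\ge2$.*

*(a) If $n\ge(d+2)k+5$, then $\tilde K$ is not in general position, whatever the inputs.*

*(b) If $n\ge n_0(k,d)$ and the data have a positive density on $[0,1]^{nd}\times\mathbb R^n$, then for every $\lambda>0$ the solution of (1) is nonunique with positive probability.*

*Proof of (a).* Since $n>4k+4$, some point $i$ is not among the first or last $k+1$ points in dimension 1 or 2. Let $\mathbb 1_i$ be its indicator vector. For $j=1,2$, the vector $D_j\mathbb 1_i$ has $k+2$ nonzero entries, and these sum to zero by telescoping. By (4),

$$
\sum_e(D_1\mathbb 1_i)_eh_{1e}-\sum_e(D_2\mathbb 1_i)_eh_{2e}\quad\text{is an additive polynomial.} \tag{5}
$$

So $2k+4$ columns of $\tilde K$ are affinely dependent, which violates general position with $\ell=2k+2$. ∎

Part (b) is proved in Appendix A.1. The obstruction in both parts is the one in our example. We call $i$ an *exchange point* if $\hat u^i=0$ and $\mathbb 1_i\in V_j\cap V_l$ for some $j\ne l$. It gives the *exchange relation* $\delta_j=\mathbb 1_i$, $\delta_l=-\mathbb 1_i$. We write $N$ for the number of exchange points.

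## 3 The probability of uniqueness

We now let $n\to\infty$ with $d$ and $k$ fixed, and allow $\lambda$ to depend on $n$.

**Assumption A (Uniform inputs).** The inputs are i.i.d. uniform on $[0,1]^d$.

**Assumption B (Additive model, Gaussian errors).** The responses are $Y^i=f_0(X^i)+\epsilon^i$, where $f_0(x)=\sum_jf_{0j}(x_j)$ is fixed and $\sum_j\mathrm{TV}(f_{0j}^{(k)})\le C_0$. The errors are i.i.d. $N(0,\sigma^2)$, independent of the inputs.

### 3.1 The threshold for piecewise constant components

Our main result is proved in Appendices A.2–A.4.

**Theorem 2.** *Assume A and B with $k=0$. Let $\lambda\ge n^{c_0}$ for some $c_0>0$, and define*

$$
t_n=\frac{\pi^4}{288\sqrt{2\pi}}\;d(d-1)\;\frac{n\sigma^5}{\lambda^5}.
$$

*Then*

$$
\mathbb P\big(\text{the solution of (1) is unique}\big)-e^{-t_n}\to0 .
$$

*If $t_n\to t<\infty$, then $\dim\Theta$ converges in distribution to a Poisson variable with mean $t$. In this case, with probability tending to one, $\dim\Theta=N$, and the components of any two solutions agree up to additive constants at all data points other than the exchange points.*

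**Remark 2 (Origin of the exponent).** Take $\sigma=1$. Near the threshold there are on average about $\pi^2n/(12\lambda^2)$ knots per component, and each component has total variation about $\pi^2n/(24\lambda^3)$. A new data point therefore lands at a knot in two given dimensions with probability of order $\lambda^{-4}$. It is an exchange point if its response also falls within the two jumps, whose average size is of order $\lambda^{-1}$. This gives $n\lambda^{-5}$. Note that uniqueness is lost when the fit has only about $n^{3/5}$ knots, long before it saturates.

**Remark 3 (Invariance).** The limit does not depend on $f_0$. Since (1) uses only ranks when $k=0$, a quantile transformation extends the theorem to any product of continuous input distributions.

### 3.2 Higher-order components

The minimax error rate is attained at $\lambda\asymp n^{1/(2k+3)}$ (Sadhanala and Tibshirani, 2019). For $k=0$ this lies above the threshold in Theorem 2. The next result, proved in Appendix A.5, covers the other orders.

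**Theorem 3.** *Assume A and B with $k\ge1$, and let $\lambda\ge c\,n^{1/(2k+3)}$ for some $c>0$. Then the solution of (1) is unique with probability tending to one.*

## 4 Discussion

The components of additive trend filtering are not almost surely unique, because neighboring knots in two dimensions can describe the same one-point spike. For $k=0$ we have found the limiting law of the resulting ambiguity. For every $k$, it vanishes in probability at the minimax tuning.

We have not located the threshold for $k\ge1$. Our limit theorems also require independent input coordinates and fixed $d$. The form of $t_n$ suggests that, for $k=0$, uniqueness fails even at the minimax tuning once $d\gg n^{1/3}$. We leave this as a conjecture.

## A Appendix

### A.1 Proof of Theorem 1(b)

If $k=0$, then with positive probability all dimensions order the points identically and $Y-\bar Y\mathbb 1\notin U$. Some row $e$ is then tight, and $(h_{1e},-h_{1e},0,\dots,0)$ is a nonconstant relation. Lemma 1 applies.

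Let $k\ge1$. Choose $z_1<\dots<z_{2k+2}$ in $(0.4,0.6)$, with $k+1$ of them on each side of $1/2$. Let $w$ be the coefficient vector of the functional $g\mapsto k!\,(g[z_{k+2},\dots,z_{2k+2}]-g[z_1,\dots,z_{k+1}])$. Place the inputs as follows.

- Point $i$ is at $(1/2,\dots,1/2)$.
- For $j=1,2$ there is a group of $2k+2$ points. Its $r$th member has coordinate $j$ equal to $z_r$, and all other coordinates equal to $(j+z_r)/10$.
- The remaining points lie in $G=((0,0.1)\cup(0.9,1))^d$.

Let $u=\lambda w$ on each group and $u=0$ elsewhere. By telescoping, $u=D_j^Tv_j$, where $v_{je}=\lambda$ on the rows of $D_1$ and $D_2$ that involve $i$, and all other $v_{je}$ equal $0$ or $10^{-k}\lambda$. So $u\in U$, and exactly those $2k+4$ rows are tight.

In any relation at $u$, the vectors $\delta_1,\delta_2$ are polynomials on each side of $1/2$, and the other $\delta_j$ are polynomials. Sums of this kind form a finite-dimensional space of functions on $G$. For $n$ large, we can choose the remaining points so that only the zero function vanishes at all of them. Then every $\delta_j$ is constant away from $i$, and $\dim\mathcal R=1$.

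Consider the linear equations stating that a vector is orthogonal to additive polynomials and has inner product $\lambda$ with the $2k+4$ tight $h_{je}$. Their only dependence is (5). It persists for nearby inputs, and the right-hand sides respect it because its coefficients sum to zero. The rank is thus locally constant, and for all nearby inputs there is a solution close to $u$. This solution lies in $U$ and has the same tight rows. The responses that project onto the relative interior of its face have positive measure, so Lemma 1 completes the proof. ∎

### A.2 Preliminaries for the proofs of Theorems 2 and 3

By rescaling, take $\sigma=1$. Constants $C$ do not depend on $n$, statements are for large $n$, and "w.h.p." means with probability tending to one. The inputs cut each axis into $n+1$ *gaps*. We write $u(I)=\sum_{i\in I}u^i$.

**Lemma 2 (Input regularity).** *There is an event $\Omega$, determined by the inputs and holding w.h.p., on which the following are true.*

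*(i) Every gap has length at most $2\log n/n$. Every interval $I$ on an axis contains at most $C(n|I|+\log n)$ points.*

*(ii) Let $g_1,\dots,g_d$ be piecewise polynomials of degree $k$ with at most $M$ pieces each, and let $\eta\ge0$. There are constants $c_j$ such that*

$$
\#\{i:|g_j(X_j^i)-c_j|>\eta\}\le4\,\#\Big\{i:\Big|\sum_lg_l(X^i_l)\Big|>\eta\Big\}+CM\log n .
$$

*Proof.* The gap bound is a union bound. For the rest, the sets $A=\{x:|\sum_lg_l(x_l)|>\eta\}$ pick out at most $n^{CM}$ subsets of any $2n$ points. Indeed, once the pieces are chosen, $A$ is a union of two halfspaces in $O(M)$ features. Let $Q$ and $Q_n$ be the uniform and empirical measures. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-n^{-2}$,

$$
Q(A)\le2Q_n(A)+CM\log n/n,\qquad Q_n(A)\le2Q(A)+CM\log n/n
$$

for all such $A$. Take a union bound over $M\le n$; larger $M$ is trivial. This proves (i).

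By Fubini's theorem, there is a value $-c_j$ of $\sum_{l\ne j}g_l(x_l)$ with $Q(|g_j-c_j|>\eta)\le Q(A)$. Applying the first inequality to $A$ and the second to $\{|g_j-c_j|>\eta\}$ proves (ii). ∎

Let $\theta_{0j}$ be the evaluations of $f_{0j}$. Then $\sum_j\|D_j\theta_{0j}\|_1\le C_0$. To see this, split $f_{0j}^{(k)}$ into monotone parts. For each part, $k!$ times the successive $k$th divided differences is a monotone sequence within its range. Define

$$
\Delta=Y-\hat u-\sum_j\theta_{0j}=\epsilon-\hat u,\qquad u_0=\Pi_U(\epsilon),\qquad \Phi(\lambda)=\operatorname{dist}(\epsilon,U)^2,
$$

and let $\hat J$ be the common value of $\sum_j\|D_j\theta_j\|_1$ over all solutions.

We use the identities of Stein (1981); see also Bellec and Zhang (2021). For Lipschitz $F$, they state that $\langle\epsilon,F\rangle-\operatorname{div}F$ has mean zero and variance $\mathbb E\|F\|^2+\mathbb E\operatorname{tr}[(\nabla F)^2]$.

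**Lemma 3 (Coarse bounds).** *Let $\lambda\ge n^{c_0}$, $\lambda_*=\min\{\lambda,n^{1/(2k+3)}\}$, and $M_*=(n\log n/\lambda_*^2)^{1/(2k+1)}$.*

*(a) $\|\hat u-u_0\|^2\le2\lambda C_0$ and $\|u_0\|_\infty=O_P(\sqrt{\log n})$. Hence $\|\hat u\|_\infty<\lambda/3$ w.h.p.*

*(b) $\|\Delta\|^2+\lambda\hat J\le\Phi(\lambda/2)+3\lambda C_0$.*

*(c) Conditionally on inputs in $\Omega$, we have $\mathbb E\Phi(\lambda_*/2)\le CM_*$, $\mathbb E\hat J\le CM_*/\lambda_*$, and $\mathbb E\dim V\le CM_*$.*

*Proof.* (a) Projections satisfy $\|\hat u-u_0\|^2\le\langle Y-\epsilon,\hat u-u_0\rangle$, and the right side is at most $2\lambda C_0$. Each coordinate of $u_0$ is an odd 1-Lipschitz function of $\epsilon$, so Gaussian concentration bounds $\|u_0\|_\infty$.

(b) With $u'=\Pi_{U/2}(\epsilon)$,

$$
\|\Delta\|^2=\langle\epsilon-u',\Delta\rangle+\langle u'-\hat u,\Delta\rangle\le\tfrac12\Phi(\lambda/2)+\tfrac12\|\Delta\|^2+\tfrac\lambda2(\hat J+C_0)-\lambda\hat J+\lambda C_0 .
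$$

(c) Let $P$ project onto sums of piecewise polynomials of degree $k$ on $M$ equal cells per axis. Here $M=\lceil C'M_*\rceil$ for a large constant $C'$. Each $h_{je}$ agrees with an element of the range of $P$ outside one cell, where it is $O(M^{-k})$. So $\langle(I-P)\epsilon,h_{je}\rangle$ has variance at most $CnM^{-2k-1}$. It follows that, with probability at least $1-n^{-3}$, the vector $(I-P)\epsilon$ lies in the set $U$ with parameter $\lambda_*/2$. On this event $\Phi(\lambda_*/2)\le\|P\epsilon\|^2$, and otherwise $\Phi(\lambda_*/2)\le\|\epsilon\|^2$. This gives the first bound. The second follows from (b), since $M_*\ge\lambda_*$.

For the third, let $\hat y=Y-\hat u$. By Lemma 1, Stein's identity and the Gaussian Poincaré inequality,

$$
\mathbb E\dim V=\mathbb E\langle\epsilon,\hat y-\mathbb E\hat y\rangle,\qquad \mathbb E\|\hat y-\mathbb E\hat y\|^2\le\mathbb E\dim V .
$$

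Split $\epsilon$ into its projection onto $U$ with parameter $\lambda_*$, which has mean zero, and the remainder. This gives $\mathbb E\dim V\le(\mathbb E\Phi(\lambda_*)\,\mathbb E\dim V)^{1/2}+\lambda_*\mathbb E\hat J$, and the claim follows. ∎

We next break relations into small pieces that can be counted. Treating large and small supports separately is familiar from work on sparse random matrices, such as Costello and Vu (2010).

Given a relation $\delta$, link two points of the support of $\delta_j$ if some row of $D_j$ that is not tight involves both. Call the connected classes *$j$-clusters*. The restriction of $\delta_j$ to a $j$-cluster lies in $V_j$, and successive points of a cluster differ in rank by at most $k+1$. Since $\sum_j\delta_j=0$, a point that lies in one cluster lies in at least two.

Form the bipartite incidence graph of points and clusters. Restricting $\delta$ to a connected component gives a relation, which we call *connected*. Suppose it has $s$ points, $m$ clusters and $T$ incidences, and set $q=T-s$. Then

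$$
s\le q,\qquad T\le2q,\qquad m\le q+1,
$$

with $m=q+1$ exactly when the graph is a tree. Call a cluster *short* if it has at most three points, and let $m_1$ count the short clusters. From $T\ge m_1+4(m-m_1)$, we get

$$
(q-m)+m_1\ge q/2,\qquad\text{and}\qquad m_1\ge(2q+4)/3\ \text{ for trees}. \tag{6}
$$

Suppose that $\Omega$ holds and $K\le\kappa$, where $1\le\kappa\le n^{0.7}$. By (4) and Lemma 2(ii) with $\eta=0$, every relation has $\delta_j=c_j$ outside $C\kappa\log n$ points. These constants must sum to zero. Therefore

$$
\mathcal R\text{ is spanned by connected relations with }T\le C\kappa\log n. \tag{7}
$$

The *pattern* of a connected relation records, for each cluster, its dimension, its points in increasing order, and their successive rank differences.

**Lemma 4 (Counting patterns).** *For a fixed pattern with $T\le n/2$, the inputs have the recorded rank differences with probability at most $(2/n)^{T-m}$. The sum of $(2/n)^{T-m}$ over all patterns with given $q$ and $m$ is at most $C^q(q/n)^{q-m}$.*

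*Proof.* Reveal the ranks one at a time. Each point after the first in its cluster has a prescribed rank, which it takes with conditional probability at most $2/n$.

Now fix $s$ and list the clusters in some order. Their dimensions, sizes and rank differences can be chosen in at most $C^q$ ways. The $T$ entries can be filled with $s$ distinct points in at most $2^Tn^ss^q$ ways. Each pattern arises $m!$ times. So the sum is at most $C^q(q/n)^{q-m}q^m/m!$. Finally, use $q^m/m!\le e^q$ and sum over $s\le q$. ∎

### A.3 Further preliminaries for the proof of Theorem 2

In this subsection and the next, $k=0$. The rows of $D_j$ correspond to the inner gaps, and $v_{je}$ is the value on gap $e$ of the function

$$
v_j(x)=\sum_i\hat u^i\,1\{X_j^i>x\}.
$$

A cluster is a maximal run of consecutive points with no tight gap between them. Point $i$ is an exchange point if and only if $\hat u^i=0$ and $|v_j(X_j^i)|=\lambda$ for at least two $j$.

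**Lemma 5 (Only exchanges occur).** *If $\lambda\ge n^{0.19}$, then w.h.p. $K\le n^{0.63}$, $N\le n^{0.27}$, each exchange point has $\mathbb 1_i\in V_j$ for exactly two $j$, and the exchange relations form a basis of $\mathcal R$.*

*Proof.* Let $\kappa=n^{0.63}$. By Lemma 3 and (3), the event $\Omega\cap\{K\le\kappa,\ \|\hat u\|_\infty<\lambda/3\}$ holds w.h.p. Fix a pattern with $T\le C\kappa\log n$, and let $\mathcal E$ be the part of this event on which some relation has that pattern. We claim that

$$
\mathbb P(\mathcal E)\le(2/n)^{T-m}\rho^{m_1},\qquad\rho=C\kappa\log^3n/n. \tag{8}
$$

On $\mathcal E$, the sum $\hat u(B)$ over a short cluster $B$ is an integer multiple of $\lambda$ and is less than $\lambda$ in absolute value. So it is zero, and $B$ lies between two tight gaps of the same sign.

Define a relaxed dual problem as follows. Impose $u(B)=0$ for all short clusters, keep the constraint $\mathbb 1^Tu=0$, and omit the points of the short $j$-clusters from the partial sum constraints in dimension $j$. On $\mathcal E$, this adds constraints that $\hat u$ satisfies, and drops only those at gaps inside the short clusters, which are slack. By convexity, the relaxed problem also has solution $\hat u$. The set on which its $j$th partial sums equal $\pm\lambda$ contains every short $j$-cluster. This set consists of at most $3\kappa$ of the original gaps, so it has length at most $6\kappa\log n/n$.

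Now replace the responses at the points of the short clusters by independent $N(0,2)$ variables. Since $f_0$ is bounded, the original density of the data is at most $C^{m_1}$ times the new one. Under the new law, condition on everything except the coordinates $X_j^i$ with $i$ in a short $j$-cluster. These coordinates remain independent and uniform, and the relaxed problem does not involve them.

For $\mathcal E$ to occur, the first point of each short cluster must fall in a given set of length at most $6\kappa\log n/n$. Each later point must fall within $2\log n/n$ to the right of its predecessor. The other clusters must be runs in the orderings from which the short clusters were omitted, and this has the probability bound in Lemma 4. Multiplying these bounds proves (8).

We sum (8) using Lemma 4, (6), and $q/n\le\rho$.

- Patterns with $m\le q$ contribute at most $\sum_{q\ge1}C^q\rho^{q/2}=o(1)$.
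- Trees with $q\ge2$ contribute at most $n\sum_{q\ge2}C^q\rho^{\lceil(2q+4)/3\rceil}=O(n\rho^3)=o(1)$. These include the case of one point with $\mathbb 1_i\in V_j$ for three $j$.
- Trees with $q=1$ are exchanges. Their expected number on the event above is $O(n\rho^2)=o(n^{0.27})$.

The result follows from (7), as exchange relations at distinct points are linearly independent in $\mathcal R$ when $N<n$. ∎

For the sharp constant, we use two known results.

*Taut string energy* (Lifshits and Setterqvist, 2015; the constant is due to Lifshits and Podchishchailov, 2024). Let $\mathcal W$ be a Wiener process. Let $I(n,r)$ be the minimum of $\int_0^n(h')^2$ over $h$ with $\|h-\mathcal W\|_\infty\le r$, $h(0)=0$ and $h(n)=\mathcal W(n)$. If $r/\sqrt n\to0$, then

$$
r^2I(n,r)/n\to\gamma:=\pi^2/24\quad\text{in probability}. \tag{9}
$$

*Subadditivity* (Courtade, 2026, Corollary 4). For closed convex symmetric sets $A_1,\dots,A_d\subseteq\mathbb R^n$ and standard Gaussian $\epsilon$,

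$$
\mathbb E\operatorname{dist}(\epsilon,A_1\cap\dots\cap A_d)^2\le\sum_j\mathbb E\operatorname{dist}(\epsilon,A_j)^2. \tag{10}
$$

From now on, $\hat\theta$ is the solution of least Euclidean norm. It is a function of the ranks and $Y$.

**Lemma 6 (Variation and knots).** *Let $n^{c_0}\le\lambda\le n^{0.21}$, $a=n/\lambda^2$, and $\eta=\lambda^{-1/12}$.*

*(a) $\|D_j\hat\theta_j\|_1=(\gamma+o_P(1))\,a/\lambda$ for each $j$, and $\dim V=(2d\gamma+o_P(1))\,a$.*

*(b) W.h.p., there are constants $c_j$ with $|\sum_jc_j|\le(2d+1)\eta$, and a set of bad gaps, with the following properties. The bad gaps number $O_P(a\lambda^{-1/6})$, and the absolute jumps of $\hat\theta$ across them total $O_P(a\lambda^{-6/5})$. For $x$ in any other gap of dimension $j$, the values of $\hat\theta_j$ at both ends of the gap are within $3\eta$ of $f_{0j}(x)+c_j$.*

*Proof.* For the first three steps, allow a separate parameter $\lambda_j$ in each $U_j$, with $\lambda_j/\lambda\in[1/2,2]$ fixed.

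**Univariate fits to the noise.** Let $\phi_j=\epsilon-\Pi_{U_j}(\epsilon)$. Its partial sums form a taut string (Mammen and van de Geer, 1997). Embed the partial sums of $\epsilon$ along dimension $j$ in a Wiener process. That process is within some $b=O_P(\sqrt{\log n})$ of its linear interpolant. So $I(n,\lambda_j+b)\le\|\phi_j\|^2\le I(n,\lambda_j)$, and (9) gives

$$
\|\phi_j\|^2=(\gamma+o_P(1))\,n/\lambda_j^2 .
$$

Let $Z=1+\max|\epsilon(B)|/\sqrt{|B|}$, the maximum being over runs $B$ in all dimensions. Then $\mathbb EZ^r=O((\log n)^{r/2})$ for fixed $r$. Consider a maximal run $B$ on which $\phi_j$ is largest. Unless $\phi_j$ is constant, the residuals sum to at least $\lambda_j$ over $B$, so $\max\phi_j\le Z/\sqrt{|B|}-\lambda_j/|B|\le Z^2/(4\lambda_j)$. The minimum is handled symmetrically, and a constant fit is at most $Z/\sqrt n$ in absolute value. Thus

$$
\|\phi_j\|_\infty\le Z^2/\lambda,\qquad\|\phi_j\|^2\le aZ^4,\qquad\lambda_j\|D_j\phi_j\|_1\le aZ^4 .
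$$

The last bound uses Lemma 3(b) with one dimension and no signal, together with the second bound at $\lambda_j/2$.

**Near orthogonality.** Let $P$ average over consecutive groups of between $\lambda$ and $3\lambda$ points in dimension $j$. For $l\ne j$,

$$
|\langle\phi_j,\phi_l\rangle|\le3\lambda\|D_j\phi_j\|_1\|\phi_l\|_\infty+\|\phi_j\|\,\|P\phi_l\| .
$$

The ordering in dimension $j$ is independent of $\phi_l$, and $\phi_l$ has the same average as $\epsilon$. Sampling without replacement therefore gives $\mathbb E\|P\phi_l\|^2\le1+\mathbb E\|\phi_l\|^2/\lambda$. It follows that $\mathbb E|\langle\phi_j,\phi_l\rangle|\le Ca\lambda^{-1/3}$.

**The optimal criterion value.** Define

$$
\Psi_y=\min_\theta\ \Big\|y-\sum_j\theta_j\Big\|^2+2\sum_j\lambda_j\|D_j\theta_j\|_1=\|y\|^2-\operatorname{dist}(y,U)^2 .
$$

For $y=\epsilon$, the criterion at $(\phi_1,\dots,\phi_d)$ exceeds its minimum by

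$$
R=\operatorname{dist}(\epsilon,U)^2-\sum_j\|\phi_j\|^2+2\sum_{j<l}\langle\phi_j,\phi_l\rangle .
$$

By (10), $\mathbb ER\le Ca\lambda^{-1/3}$. By strong convexity in the fitted values, $R\ge\|\epsilon-u_0-\sum_j\phi_j\|^2$. Shifting each $\theta_j$ by $\theta_{0j}$ shows that $|\Psi_Y-\Psi_\epsilon|\le4\lambda C_0=o(a)$. Hence

$$
\Psi_Y=\|\epsilon\|^2-\gamma n\sum_j\lambda_j^{-2}+o_P(a).
$$

Start from equal parameters, change $\lambda_j$ to $(1+\zeta)\lambda$, and evaluate the new criterion at $\hat\theta$. This gives

$$
2\zeta\lambda\|D_j\hat\theta_j\|_1\ge\gamma a\,\big(1-(1+\zeta)^{-2}\big)+o_P(a).
$$

Taking $\zeta$ small and of either sign proves the first claim in (a).

Now return to equal parameters. By the bound on $R$ and Lemma 3(a),

$$
\xi:=\Delta-\sum_j\phi_j\quad\text{satisfies}\quad\|\xi\|^2=O_P(a\lambda^{-1/3}). \tag{11}
$$

So $\|\Delta\|^2=(d\gamma+o_P(1))a$, and

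$$
\langle\epsilon,\Delta\rangle=\|\Delta\|^2+\lambda\hat J+O(\lambda)=(2d\gamma+o_P(1))\,a .
$$

Conditionally on inputs in $\Omega$, Stein's identities and Lemma 3 give

$$
\mathbb E(\langle\epsilon,\Delta\rangle-\dim V)^2=\mathbb E\|\Delta\|^2+\mathbb E\dim V=O(a\log n).
$$

This completes (a).

**Localizing the components.** Let $\Delta_j=\hat\theta_j-\theta_{0j}$, and let $c_j$ be a median entry of $\Delta_j$. W.h.p., $\|D_j\Delta_j\|_1\le a/\lambda$ for all $j$, and $\|\sum_j\phi_j\|_\infty\le\eta/16$.

For $\eta/2\le z\le a/\lambda$, approximate each $\Delta_j$ to within $z/(4d)$ by a step function $g_j$ with at most $Ca/(\lambda z)$ pieces. At a point where $|\sum_jg_j|>z/2$, we have $|\xi^i|>z/8$. By Lemma 2(ii), $\Delta_j$ is within $z$ of some constant at all but

$$
\nu(z)=C\Big(\frac{\|\xi\|^2}{z^2}+\frac{a\log n}{\lambda z}\Big)
$$

points. W.h.p., $\nu(\eta/2)<n/2$, and then that constant is within $z$ of $c_j$. So $|\Delta_j^i-c_j|>2z$ for at most $\nu(z)$ points.

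Let $w_j$ be the result of soft-thresholding $\Delta_j-c_j\mathbb 1$ at level $\eta$. Integrating over $z$ and using (11) gives $\|w_j\|_1=O_P(a\lambda^{-1/4})$. Call a point bad in dimension $j$ if $|\Delta_j^i-c_j|>2\eta$. There are at most $\|w_j\|_1/\eta=O_P(a\lambda^{-1/6})$ such points. By (11), w.h.p. some point is bad in no dimension and has $|\Delta^i|\le\eta$. This bounds $|\sum_jc_j|$.

**Variation near the bad points.** Each increment of $w_j$ is the corresponding increment of $\Delta_j$ times a number in $[0,1]$. So (2) implies

$$
\lambda\|D_jw_j\|_1\le\langle\hat u,w_j\rangle+2\lambda C_0 .
$$

As $w_j$ vanishes somewhere, $\|w_j\|^2\le\|w_j\|_1\|D_jw_j\|_1$. Lemma 3(a) then gives

$$
\langle\hat u,w_j\rangle\le(\|u_0\|_\infty+C_0)\|w_j\|_1+\tfrac\lambda2\|D_jw_j\|_1 .
$$

Therefore $\|D_jw_j\|_1=O_P(a\lambda^{-6/5})$.

Declare a gap bad if it is outermost, if it has a bad endpoint, or if $f_{0j}$ oscillates by more than $\eta$ on its closure. At a gap with a bad endpoint, $|(D_j\Delta_j)_e|\le3|(D_jw_j)_e|$. The other inner bad gaps number at most $C_0/\eta$, and at each of them $|(D_j\Delta_j)_e|\le4\eta$. This proves (b). ∎

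The gap lengths are not independent of $Y$. The next lemma shows that this does not affect their weighted sums. Its proof bounds a mutual information by discretization, as in Yang and Barron (1999).

**Lemma 7 (Gap lengths).** *Let $\ell_{je}$ be the gap lengths, and let $\alpha_{je}\in[0,1]$ be functions of the ranks and $Y$. If $A=\sum_{j,e}\alpha_{je}\ge n^{0.36}$ w.h.p., then $n\sum_{j,e}\alpha_{je}\ell_{je}=(1+o_P(1))A$.*

*Proof.* Let $\mathbb P'$ be the law under which $\ell$ is independent of the pair (ranks, $Y$), with the same two marginals. For $\zeta>0$, let

$$
\mathcal B=\Big\{A\ge n^{0.36},\ \Big|n\sum\alpha_{je}\ell_{je}-A\Big|>\zeta A\Big\}.
$$

Gap lengths are normalized independent exponential variables, so Bernstein's inequality gives $\mathbb P'(\mathcal B)\le\exp(-c_\zeta n^{0.36})$.

Approximate each $f_{0j}$ to within $n^{-1/3}$ by a fixed step function with $O(n^{1/3})$ pieces, and let $\Xi$ record the number of inputs in each piece. Then $\Xi$ is a function of $\ell$ with entropy $O(n^{1/3}\log n)$. The ranks and $\Xi$ determine a vector within squared distance $Cn^{1/3}$ of $\sum_j\theta_{0j}$. Since $\ell$ is independent of the ranks,

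$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=I(\ell;Y\mid\text{ranks})\le H(\Xi)+I(\ell;Y\mid\text{ranks},\Xi)\le Cn^{1/3}\log n .
$$

By data processing, $\mathbb P(\mathcal B)\le(\mathrm{KL}(\mathbb P\|\mathbb P')+\log2)/\log(1/\mathbb P'(\mathcal B))\to0$. ∎

### A.4 Proof of Theorem 2

By passing to subsequences, assume that $t_n\to t\in[0,\infty]$, and that $\lambda$ stays on one side of $n^{0.21}$.

**Inserting a point.** Fix a data set $\mathcal D$ and a solution $\theta$. For $x\in[0,1]^d$, consider the interval between the values of $\theta_j$ at the ends of the gap containing $x_j$; for an outermost gap this is a single value. Let $I_\theta(x)$ be the sum of these $d$ intervals.

A new point $(x,y)$ has zero residual in the enlarged data set if and only if $y\in I_\theta(x)$ for some solution $\theta$. Indeed, given such a $\theta$, extend each component by a value between its neighbors so that the values sum to $y$, and extend $\hat u$ by zero. This preserves (2). Conversely, at a point with zero residual, $v_j$ has the same value on both sides. The two adjacent jumps thus cannot have opposite signs, and deleting the point preserves (2).

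Such an insertion leaves the other residuals and the functions $v_j$ unchanged. Let $H$ be the set of $x$ with at least two coordinates in tight gaps. A fresh draw $(x,y)$ from the model becomes an exchange point with probability

$$
p(\mathcal D)=\mathbb P\Big(x\in H,\ y\in\bigcup_\theta I_\theta(x)\ \Big|\ \mathcal D\Big),
$$

and when it does, $N$ increases by exactly one.

Write $\mathcal D_n$ for a sample of size $n$, and $N_n$ for its number of exchange points. By exchangeability, for every $F\ge0$,

$$
\mathbb E\sum_{i\text{ exchange in }\mathcal D_n}F(\mathcal D_n\setminus i)=n\,\mathbb E\big[p(\mathcal D_{n-1})F(\mathcal D_{n-1})\big]. \tag{12}
$$

This is a size-bias identity of the kind used in the Stein–Chen method (Barbour et al., 1992).

**Computing the insertion probability.** Let $p^*\le p(\mathcal D_n)$ be the same probability with $I_{\hat\theta}$ in place of the union. Let $\Lambda_j$ be the total length of the tight gaps in dimension $j$, and let $W_j=\sum_e\ell_{je}|(D_j\hat\theta_j)_e|$. Jumps occur only at tight gaps, so

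$$
p^*\le\frac1{\sqrt{2\pi}}\sum_{j\ne l}\Lambda_jW_l. \tag{13}
$$

Suppose that $\lambda\le n^{0.21}$. By (3) and Lemma 6(a), we have $(2d\gamma-o_P(1))a\le K=O_P(a)$. By Lemma 6(b) and Lemma 2(i), bad gaps contribute $o_P(a/n)$ to $\Lambda_j$ and $o_P(\lambda^{-3})$ to $W_j$, and all other jumps are less than 1 in absolute value. Apply Lemma 7 to the indicators of the tight gaps, and then to the weights $\min\{|(D_j\hat\theta_j)_e|,1\}$. This gives

$$
\sum_j\Lambda_j=(1+o_P(1))K/n,\qquad W_j=(\gamma+o_P(1))\lambda^{-3}.
$$

For a lower bound on $p^*$, keep only those $x$ with exactly two coordinates in tight gaps and none in a bad gap. For such $x$, the interval $I_{\hat\theta}(x)$ lies within $(5d+1)\eta$ of $f_0(x)$, where the density of $y$ is $(1+o(1))/\sqrt{2\pi}$. The tight and bad gaps have total length $o_P(1)$. So (13) is an asymptotic equality. Since $t_n=2d(d-1)\gamma^2n/(\sqrt{2\pi}\lambda^5)$, we conclude that

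$$
np^*=(1+o_P(1))\;t_n\;\frac{K}{2d\gamma a}. \tag{14}
$$

**Below the threshold.** If $t=\infty$, then (14) gives $np(\mathcal D_n)\to\infty$ in probability. Apply (12) at sample size $n+1$, with $F=1\{N=0\}$:

$$
(n+1)\,\mathbb E\big[p(\mathcal D_n)1\{N_n=0\}\big]=\mathbb P(N_{n+1}=1)\le1 .
$$

Hence $\mathbb P(N_n=0)\to0$. By Lemma 1, the solution is nonunique w.h.p.

**Stability under deletion.** Now let $t<\infty$. Lemmas 1 and 5 give $\dim\Theta=N_n$ w.h.p., along with the stated description of the solutions. It remains to find the law of $N_n$.

If $\lambda\le n^{0.21}$, then w.h.p. $K=\dim V-1+N_n=(2d\gamma+o_P(1))a$, so $np^*\to t$ in probability by (14). If $\lambda>n^{0.21}$, then $t=0$, and (13) and Lemma 3 give

$$
np^*=O_P(K\hat J\log^2n/n)=O_P(n\lambda_*^{-5}\log^4n)=o_P(1).
$$

Work on $\Omega$ and the event in Lemma 5. Let $\mathcal D'$ be either $\mathcal D_n$, or $\mathcal D_n$ with one exchange point $i$ deleted. In the latter case every relation for $\mathcal D'$ extends to one for $\mathcal D_n$, because its value at $i$ is unconstrained in two dimensions. So, up to constants, every solution $\theta$ for $\mathcal D'$ differs from $\hat\theta$ only through exchange relations.

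It follows that $I_\theta(x)=I_{\hat\theta}(x)$, unless some $x_j$ lies in one of the at most $4N_n$ tight gaps adjacent to an exchange point. For $x\in H$, a second coordinate must also lie in a tight gap. Therefore

$$
n\,|p(\mathcal D')-p^*|\le CN_nK\log^2n/n\le Cn^{-0.1}\log^2n .
$$

Thus, for each $\zeta>0$, the event $\mathcal G$ that $|np(\mathcal D')-t|\le\zeta$ for all such $\mathcal D'$ holds w.h.p.

**The Poisson limit.** Taking $F=1\{|np-t|\le\zeta\}$ in (12) gives $\mathbb E[N_n1_{\mathcal G}]\le t+\zeta$. So $N_n=O_P(1)$, and if $t=0$ then $N_n=0$ w.h.p.

If $t>0$, the preceding conclusions also hold at sample size $n-r$ with the same $\lambda$, for each fixed $r$. Take $F=1\{N=m,\ |np-t|\le\zeta\}$ in (12), and let $\zeta\to0$. This gives

$$
(m+1)\,\mathbb P(N_{n-r}=m+1)=t\,\mathbb P(N_{n-r-1}=m)+o(1).
$$

Any subsequence has a further subsequence along which every $N_{n-r}$ converges in law, say to $\pi_r$. Then $(m+1)\pi_r(m+1)=t\,\pi_{r+1}(m)$. Iterating and summing over $m$ shows that the $r$th factorial moment of $\pi_0$ is $t^r$. Hence $\pi_0$ is the Poisson law with mean $t$. ∎

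### A.5 Proof of Theorem 3

Set $\kappa=n^{0.21}$, $\tau=\log^2n$, and $\omega=n^{-3k/4}$. By Lemma 3, the event

$$
\mathcal G=\Omega\cap\{K\le\kappa,\ \hat J\le\tau,\ \|\hat u\|_\infty<\lambda/3\}
$$

holds w.h.p. By (7), it suffices to exclude connected relations with $T\le C\kappa\log n$ on $\mathcal G$.

**Short clusters confine the responses.** Fix inputs in $\Omega$. Fix also numbers $b_1,\dots,b_r$, and unit vectors $w_1,\dots,w_r$ with disjoint supports of size at most three, where $r\le C\kappa\log n$. We claim that the event

$$
\mathcal F=\mathcal G\cap\{\langle\hat u,w_l\rangle=b_l,\ l=1,\dots,r\}
$$

has conditional probability at most $\omega^r$.

Suppose that $Y$ and $Y+\sum_lz_lw_l$ both lie in $\mathcal F$. Both residuals are then projections onto $U\cap\{u:\langle u,w_l\rangle=b_l\text{ for all }l\}$, so they coincide. The differences $\xi_j$ between the two solutions therefore satisfy

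$$
\xi_j\in V_j,\qquad\|D_j\xi_j\|_1\le2\tau,\qquad\sum_j\xi_j=\sum_lz_lw_l .
$$

By Lemma 2(ii), after subtracting constants that sum to zero, each $\xi_j$ is supported on at most $C\kappa\log n$ points. So each point lies in an interval of length $h\le C\kappa\log^2n/n$ that contains $k+1$ consecutive zeros of $\xi_j$.

On this interval, the $k$th divided differences of $\xi_j$ over consecutive points are at most $2\tau/k!$ in absolute value. Summing outward from the zeros, the bound for order $o-1$ is $oh$ times the bound for order $o$. Hence $\|\xi_j\|_\infty\le2\tau h^k$, and $|z_l|\le2\sqrt3\,d\tau h^k\le\omega$.

Given the part of $Y$ orthogonal to the $w_l$, the event $\mathcal F$ thus confines $r$ independent Gaussian variables of unit variance to intervals of length $\omega$. This proves the claim.

**Summing over patterns.** A short $j$-cluster supports a unit vector $w\in V_j$. Given the inputs, we can choose $w$ as a function of which rows meeting the cluster are tight. The signs of those rows then determine $\langle\hat u,w\rangle=\langle v_j,D_jw\rangle$. So each cluster gives boundedly many possible pairs $(w,b)$. A pattern with $r$ disjoint short clusters therefore occurs on $\mathcal G$ with probability at most $(2/n)^{T-m}(C\omega)^r$.

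Each short cluster meets fewer than $3d$ others, so we can take $r\ge m_1/(3d)$. By Lemma 4 and (6), patterns with $m\le q$ contribute at most $\sum_{q\ge1}C^qn^{-q/(12d)}=o(1)$.

In a tree, the leaves are one-point clusters. If $s\ge2$, the two ends of a longest path are attached to different points, so we can also take $r\ge2$. Such trees contribute at most

$$
n\sum_{q\ge1}C^q(C\omega)^{\max\{2,\,2q/(9d)\}}=O(n\omega^2)=o(1).
$$

Likewise, trees with $s=1$ contribute $O(n\omega)$, which is $o(1)$ when $k\ge2$.

**The remaining case.** Let $k=1$ and $s=1$, so that $\mathbb 1_i\in V_j\cap V_l$ for some $j\ne l$. Here $v_j$ lists the values of the function $v_j(x)=\sum_{i'}\hat u^{i'}(X_j^{i'}-x)_+$ at the inner data points. This function vanishes at the two extreme points, and its change in slope at $X_j^i$ is $\hat u^i$. All rows involving $i$ are tight, and gaps have length at most one. So either $|\hat u^i|\ge\lambda$, or $\hat u^i=0$ and $|v_j|=\lambda$ near $X_j^i$. On $\mathcal G$ the latter holds, and the same is true for $l$.

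Deleting a point with zero residual leaves the other residuals and these functions unchanged, since the section $U\cap\{u^i=0\}$ is the dual set of the remaining data. Hence $X_j^i$ and $X_l^i$ must fall in sets that are determined by the other $n-1$ data points, each of length at most $2\kappa\log n/n$. Summing over $i,j,l$ bounds the probability by $C\kappa^2\log^2n/n=o(1)$. ∎
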